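# Trading Rigidity for Excitation: Near-Optimal Shape Formation of Robot Swarms from Ranges and Odometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how accurately $n$ robots can form and hold a shape using only noisy ranges and drifting odometry. We assume a fixed graph of bounded degree, links of comparable length, a common orientation and Gaussian errors, with drift per sample no larger than the ranging noise. Measurements may be pooled, and speed and collisions are not constrained. Firstly, for fixed ranging noise, an explicit convex program determines the least cumulative formation error over $T$ samples within a factor $O(\log nT)$. This holds for every connected formation, rigid or not, and the lower bound covers all feedback policies. Secondly, for exact odometry, a second policy works from any initial configuration and replaces the logarithm by $O(T^\delta)$, for any fixed $\delta>0$ and uniformly in $n$. Thirdly, we evaluate the program. With exact odometry, the optimal cumulative link error per robot grows as $T^{1/2}$, $T^{1/3}$ and $T^{o(1)}$ on sufficiently large honeycomb, square and triangular swarms, respectively.

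**Note to Practitioners.** Range-based localization can be improved by adding links or by letting robots wiggle, but wiggling disturbs the shape. The program given here says how much to wiggle on each link and what accuracy no design can beat. Our controllers show that this accuracy is nearly attainable in an idealized model. They have not been tested on hardware.

## I. Introduction

A range measurement constrains a relative position in one direction only. Swarms without external localization usually recover the other directions in one of two ways. The first relies on *rigidity* of the measurement graph [2], [3]. The second relies on *persistent excitation* (PE), that is, continual relative motion recorded by odometry [4].

Lü et al. [1] argue that both requirements are burdensome for massive swarms. Their concurrent-learning estimator stores data from a short maneuver and then converges on a merely connected graph. Its convergence is proved for exact measurements. With noise and drift, the question behind that work becomes quantitative: *how much accuracy does a swarm lose by not being rigid, and how much excitation should replace the missing links?*

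Two difficulties arise. Firstly, every deviation from the shape is both a cost and a source of information, so estimation and control cannot be treated separately. Secondly, linearizing a range leaves a remainder that has the same sign on every link. In a large swarm these remainders add up, so a Cramér–Rao bound alone does not show what is achievable.

Within the model of Section III, our contributions are the following.

1) We introduce a convex program in which excitation adds a weighted Laplacian to the stiffness matrix of the formation. For fixed ranging noise, its value bounds the error of every policy from below, up to a constant (Theorem 1).

2) We attain this value within $O(\log nT)$ by a probing Kalman filter with precomputed offsets (Theorem 2). For exact odometry, we also construct an exactly unbiased estimator whose loss factor does not depend on $n$ (Theorem 3).

3) We derive scaling laws for large swarms (Theorems 4 and 5). With exact odometry, the square lattice has a regime of its own, strictly between the rigid and the underconstrained ones. With drift, the per-robot position error of a connected swarm over polynomially long horizons depends on $n$ only through logarithms.

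Section II reviews earlier work and Section III sets up the model. Sections IV–VI state the results, and Section VII concludes. All proofs are in the Appendix.

## II. Related Works

### A. Range-Based Formation Control

Rigidity-based designs stabilize or maintain an infinitesimally rigid framework [2], [3]. Excitation-based designs allow sparser graphs [4], and [1] shortens the excitation by means of concurrent learning [5]. The recent system in [6] needs no exciting trajectories but assumes infinitesimal rigidity. These works study particular controllers and do not compare them with the best possible policy.

### B. Accuracy Limits of Localization

The closest earlier result is that of Le Ny and Chauvière [7]. They identify the Fisher information of a ranging network with a weighted stiffness matrix and use it for motion planning, noting that the bound need not be achieved. Scaling laws in the network size are known for *linear* relative measurements [8], [9]. For ranges, [10] treats static random geometric networks, and [11] attains asymptotic efficiency for a single target by removing the bias of squared ranges.

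### C. Dual Control and Marginal Networks

Our lower bound starts from the posterior Cramér–Rao inequality [12]. It follows Ziemann and Sandberg [13] in charging additional information to the control cost. The upper bounds borrow bias correction from second-order filtering [14], Kalman's return-difference argument [15], and sample splitting for quadratic functionals [16].

In physics, thermal fluctuations are known to stiffen floppy and marginal spring networks with anomalous exponents [17], [18]. That analogy suggested our lattice examples.

We know of no earlier result that characterizes the optimal closed-loop error for arbitrary connected range-measuring formations.

## III. Preliminaries and System Overview

### A. Notation

There are $n$ mobile robots in $\mathbb R^d$, $d\ge2$, and at least one stationary *seed* that marks the location of the shape. Each has an assigned target $p_i^*$, and seeds sit at their targets. Ranges are measured on the links $\mathcal E$ of a fixed simple graph. Each link is written $e=(i,j)$ with $i$ mobile. Put
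$$r_e=p_i^*-p_j^*,\qquad \ell_e=|r_e|,\qquad b_e=r_e/\ell_e .$$

**Assumption 1.** Every robot is connected to a seed, all degrees are at most $\Delta$, and $1\le\ell_e\le\Lambda$.

The vector $x\in\mathbb R^{dn}$ stacks the deviations of the mobile robots from their targets. Let $B_ex=x_i-x_j$, with $x_j=0$ for a seed. Table I lists the matrices used below. They satisfy $0\preceq K\preceq L\preceq2\Delta I$ and $L\succ0$.

**Table I. Main matrices**

| Symbol | Definition | Meaning |
|---|---|---|
| $K$ | $\sum_eB_e^Tb_eb_e^TB_e$ | Stiffness matrix |
| $L_w$ | $\sum_ew_eB_e^TB_e$ | Grounded Laplacian with weights $w$ |
| $L$ | $L_w$ with $w\equiv1$ | Grounded Laplacian |
| $A_w$ | $K+L_w$ | Stiffness plus excitation |

The number of infinitesimal flexes is $n_0=\dim\ker K$. We write $X\lesssim Y$ for $X\le CY$, or $X\preceq CY$ for matrices, and $\asymp$ for bounds in both directions. Constants depend only on $d,\Delta,\Lambda$ unless stated otherwise.

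### B. Motion and Measurement Model

At steps $t=0,1,\dots$,
$$x(t+1)=x(t)+v(t)+\sigma\omega(t),\qquad y_e(t)=|r_e+B_ex(t)|+\rho\,\nu_e(t).\tag{1}$$
Here $v(t)$ is the commanded displacement as read by odometry, in a common orientation. The noises $\omega(t)$ and $\nu_e(t)$ are independent standard Gaussians, and $\rho>0$.

With $z(t)=\sum_{s<t}v(s)$ we have $x=\theta+z$. The unknown offset $\theta(t)$ is a random walk started at $x(0)$. If $\sigma=0$, it is a constant parameter, as in [1].

A *policy* chooses $z(t)$ as any measurable function of $y(0),\dots,y(t-1)$ and independent randomness, with $z(0)=0$. Its cost is
$$J_T=\sum_{t=0}^{T-1}\mathbb E\,x(t)^TQx(t),\qquad\text{where } \frac{L}{2\Delta}\preceq Q\preceq I.\tag{2}$$
The choice $Q=I$ measures *position error*, and $Q=L/(2\Delta)$ measures *link error*.

**Assumption 2.** $0\le\sigma\le\rho$, and $x(0)\sim\mathcal N(0,\rho^2L^{-1})$ is independent of the noises.

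This initial error is what least squares leaves after one noisy relative position per link. We denote by $J_T^*$ the infimum of $J_T$ over all policies under Assumption 2.

### C. System Overview

The central object is the *rigidity–excitation program*
$$F(t)=\min_{w\in[0,1]^{\mathcal E}}\Big\{|w|_1+\operatorname{tr}\big(Q\,\Pi_t(w)\big)\Big\},\qquad \Pi_t(w)=\frac{\rho^2}{t}A_w^{-1}+\sigma\rho\,A_w^{-1/2}.\tag{3}$$
The objective is $+\infty$ when $A_w$ is singular. It is convex because both matrix powers are operator convex.

The weight $w_e$ is the squared excitation amplitude on link $e$, so $|w|_1$ is the damage that excitation does to the shape. The first term of $\Pi_t$ is the error that stored data average out. The second is the floor left by drift. We will compare $J_T^*$ with
$$S_T=\sum_{t=1}^TF(t).$$

## IV. Fundamental Limit of Shape Formation

**Theorem 1.** Under Assumptions 1 and 2, every policy satisfies, for all $T\ge1$,
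$$S_T\lesssim J_T+n\lesssim(1+\rho^{-2})\,J_T .$$

*Proof:* Deferred to Appendix B.

**Remark 1.** The proof shows what stored data can and cannot do. Let $W_e$ be the accumulated mean-square deviation on link $e$, deliberate or not. Without drift, the information bound involves the total $W$, so early motion keeps its value. The drift floor involves only the rate $W/T$, in which the contribution of any fixed initial maneuver tends to zero.

## V. Near-Optimal Shape Formation

### A. Probing Motion

Color the links with $2\Delta-1$ colors so that links of one color are disjoint. Divide time into *rounds* $k=0,1,\dots$ of $N=2d\Delta$ steps. The first step of a round is idle, and each color receives $d$ of the other steps.

In a step of its color, link $e=(i,j)$ is *probed*: robot $i$ is displaced by a known vector for that step, and the range is recorded. During a round the command is $z(t)=-\hat\theta+u(t)$, where $\hat\theta$ is the current estimate and $u(t)$ collects the probing displacements.

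### B. Offset-Corrected Kalman Estimator

Fix $T$ and let $M=C_0\log(2nT)$, with $C_0$ a large constant. For $0\le j\le\log_2T$, let $\bar w^j$ be a minimizer for $F(2^j)$, and put $\Pi^j=\Pi_{2^j}(\bar w^j)$. *Epoch* $j$ consists of the rounds with $2^j\le k+1<2^{j+1}$. In these rounds the amplitudes are given by
$$a_{e,k}^2=\sum_{j\le i\le\log_2T}2^{j-i}\Big(\bar w_e^i+M\operatorname{tr}(B_e\Pi^iB_e^T)\Big).\tag{4}$$
The second term keeps each probe larger than the uncertainty of its own link.

Complete $b_e$ to an orthonormal basis by $n_{e,2},\dots,n_{e,d}$, and set $n_{e,1}=0$. Probe $\iota=(k,e,c)$ takes place at step $t_\iota$ and uses the displacement $a_{e,k}(b_e+n_{e,c})$. Define
$$R_\iota=r_e+a_{e,k}(b_e+n_{e,c}),\qquad b_\iota=R_\iota/|R_\iota|,\qquad(\Phi\phi)_\iota=b_\iota^TB_e\phi(t_\iota)$$
for any path $\phi$.

Consider the linear model $Y=\Phi\theta+\rho\nu$, where $\nu$ now stacks the noises of the probes. Let $H_kY$ be its Kalman predictor, the conditional mean of $\theta(t)$ given the rounds before $k$. It is the same for all $t$ in round $k$. The policy applies this predictor to the real ranges:
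$$\tilde Y_\iota=y_e(t_\iota)-|R_\iota|+b_\iota^TB_e\hat\theta_k,\qquad\hat\theta_k=\operatorname{clip}\big(H_k(\tilde Y-\mu)\big).\tag{5}$$
Each coordinate is clipped at $\pm\rho\sqrt{M(n+T)}$. The deterministic offsets $\mu_\iota$ are the mean linearization remainders defined in (15). They depend only on the model.

**Theorem 2.** Under Assumptions 1 and 2, the policy (4)–(5) satisfies $J_T\lesssim\log(2nT)\,S_T$. Consequently,
$$\frac{S_T}{1+\rho^{-2}}\ \lesssim\ J_T^*\ \lesssim\ \log(2nT)\,S_T .$$

*Proof:* Deferred to Appendix C.

**Remark 2.** The constants contain no rigidity margin, spectral gap or diameter, and the noise need not be small. The reason is that probing supplies information in the directions where the remainder is sensitive. This gives a small-gain condition that is uniform over all formations.

### C. Twin Estimator for Exact Odometry

Let $\sigma=0$. The remainder can now be removed in expectation without knowing any distribution of $\theta$.

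Hold the deviation $\xi=\theta-\hat\theta$ fixed for $h$ rounds. Probe link $e$ with $a_e\mathbf e_1,\dots,a_e\mathbf e_d$, where the $\mathbf e_c$ are the coordinate vectors, and also record the range in the idle step. Let $\bar s_e(u)$ be the average of $y_e^2-\rho^2-|r_e+u|^2$ over the $h$ samples with displacement $u$. Set
$$\chi_e=\frac{\bar s_e(0)}{2\ell_e},\qquad\zeta_e=\Big(\frac{\bar s_e(a_e\mathbf e_c)-\bar s_e(0)}{2a_e}\Big)_{c=1}^d.\tag{6}$$
The following procedures estimate $\theta$. Their parameters $h_j$ and $w^j$ are fixed in Appendix D.

*Procedure $\mathcal P_0$.* At $z=0$, measure each range once and put $a_e=1+|y_e|$. Run $h_0$ rounds with $\hat\theta=0$. Output $L^{-1}\sum_eB_e^T\zeta_e$.

*Procedure $\mathcal P_j$, $j\ge1$.* Run $\mathcal P_{j-1}$ twice with fresh measurements, obtaining $\theta'$ and $\theta''$. Run $h_j$ rounds with $\hat\theta=(\theta'+\theta'')/2$ and $a_e^2=w_e^j$. Output
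$$\hat\theta+A_{w^j}^{-1}\sum_eB_e^T\Big[b_e\Big(\chi_e-\frac{|B_e(\theta'-\theta'')|^2}{8\ell_e}\Big)+w_e^j\zeta_e\Big].\tag{7}$$

Since $\mathcal P_{j+1}$ begins with $\mathcal P_j$, these procedures define one infinite run. The policy executes $\mathcal P_0$ once, moves to cancel its estimate, takes that position as the new origin of $z$, and starts the infinite run.

**Theorem 3.** Let Assumption 1 hold, $\sigma=0$ and $0<\delta\le1$. The parameters can be chosen independently of $T$ and $x(0)$ so that, for every $x(0)\in\mathbb R^{dn}$ and every $T$,
$$J_T\lesssim x(0)^TQx(0)+\sum_{t=1}^T(T/t)^\delta F(t).$$
The constant depends also on $\rho$ and $\delta$.

*Proof:* Deferred to Appendix D.

**Remark 3.** Under Assumption 2 the first term has mean at most $2F(1)$. Hence the loss relative to Theorem 1 is $O(T^\delta)$ for all $n$. It is a constant when $F(t)\asymp F(1)\,t^{-\beta}$ for $t\le T$ and $\beta+\delta<1$.

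## VI. Performance Analysis for Massive Swarms

A *square swarm* is the $m\times m$ unit grid, $m\ge2$. A *triangular swarm* is an $m\times m$ rhombic patch of the unit triangular lattice. Each has one seed, placed anywhere, so $n=m^2-1$.

### A. Exact Odometry

**Theorem 4.** Let Assumptions 1 and 2 hold with $\sigma=0$ and $Q=L/(2\Delta)$. Constants may depend on $\rho$.

(a) Every formation satisfies $n_0\sqrt T\lesssim J_T^*\lesssim n\sqrt T$. In particular, $J_T^*\asymp n\sqrt T$ for planar swarms with one seed and degrees at most three, such as honeycomb patches.

(b) A square swarm with $m\ge5T^{1/3}$ satisfies $J_T^*\asymp n\,T^{1/3}$.

(c) A triangular swarm with $m\ge T$ satisfies, for every $\delta>0$,
$$n\log(2T)\lesssim J_T^*\lesssim n\min\{C_\delta T^\delta,\ \log(2T)\log(2nT)\}.$$

*Proof:* Deferred to Appendix E.

**Remark 4.** The three lattices have fewer than, exactly, and more than two links per robot in the bulk, two being Maxwell's threshold. The exponent $1/3$ is a collective effect. For one fixed formation and $T\to\infty$, the cost has order $\sqrt T$ if $n_0>0$. If $n_0=0$, it is $O(\log^2T)$ by Theorem 2 with $w=0$ in (3).

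**Remark 5.** The program also says where to excite. Take a tree with one seed, $Q=I$ and $\sigma=0$, and let $k_e$ robots lie beyond link $e$. In link coordinates,
$$\operatorname{tr}A_w^{-1}=\sum_ek_e\Big(\frac{d-1}{w_e}+\frac1{1+w_e}\Big).$$
The minimizer of (3) is therefore $w_e\asymp\min\{1,\rho\sqrt{k_e/t}\}$, and links near the seed should move most.

### B. Drifting Odometry

Let $F_\infty$ be the value of (3) with the term $\rho^2A_w^{-1}/t$ omitted.

**Theorem 5.** Let Assumptions 1 and 2 hold with $Q=I$ and $0<\sigma\le\rho\le1$. For a large constant $C$ and all $T\ge C(n/\sigma)^4$,
$$F_\infty\lesssim J_T^*/T\lesssim F_\infty\log T .$$
Moreover:

(a) Every formation satisfies
$$\frac{n_0}{n}(\sigma\rho)^{2/3}+\sigma\rho\ \lesssim\ \frac{F_\infty}{n}\ \lesssim\ \big(\sigma\rho\log 2n\big)^{2/3}+\sigma\rho\log2n .$$

(b) Square and triangular swarms with $m\ge1/(\sigma\rho)$ satisfy $F_\infty/n\lesssim\sigma\rho\log2n$.

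*Proof:* Deferred to Appendix F.

**Remark 6.** This supports the view in [1] that massive swarms need not be rigid, and it gives the price. Up to logarithms, the mean-square error per robot is $(\sigma\rho)^{2/3}$ when a fixed fraction of the degrees of freedom are flexes. It is $\sigma\rho$ on large square and triangular swarms.

## VII. Conclusion

For fixed ranging noise in model (1), one convex program determines the best achievable formation error within a logarithmic factor, for every connected formation satisfying our assumptions. Whether the logarithm can always be removed remains open. The lower bound persists under speed limits and restricted communication, since these only shrink the class of policies. Matching it under such constraints, or with unknown headings, is not addressed here.

## Appendix: Theoretical Analysis

### A. Preliminary Lemmas

We use the elementary bound, for nonzero vectors $p$ and $q$,
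$$\Big|\frac p{|p|}-\frac q{|q|}\Big|\le2\min\Big\{1,\frac{|p-q|}{|q|}\Big\}.\tag{8}$$

**Lemma 1.** Let $A\succeq L_w$ with all $w_e>0$, and let $u=\sum_eB_e^Tc_e$ with $c_e\in\mathbb R^d$. Then $u^TA^{-1}u\le\sum_e|c_e|^2/w_e$. In particular, $\operatorname{tr}(B_eA^{-1}B_e^T)\le d/w_e$. Each diagonal entry of $L^{-1}$ is at most the graph distance from its robot to a seed.

*Proof:* For $y=A^{-1}u$, the Cauchy–Schwarz inequality gives
$$y^TAy=\sum_ec_e^TB_ey\le\Big(\sum_e|c_e|^2/w_e\Big)^{1/2}(y^TAy)^{1/2}.$$
For the last claim, telescope along a path to a seed. ∎

**Lemma 2.** $F(t)$ is nonincreasing, $tF(t)$ is nondecreasing, and
$$F(t)\ge\frac{\rho^2}{t}\operatorname{tr}\big(Q(K+L)^{-1}\big)\ge\frac{\rho^2}{2t}\operatorname{tr}(QL^{-1})\gtrsim\frac{\rho^2n}{t}.$$

*Proof:* Both monotonicity properties hold for each fixed $w$. The bounds follow from $A_w\preceq K+L\preceq2L$ and (2). ∎

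**Lemma 3** (Gaussian Poincaré and concentration inequalities [19]). If $g$ is a standard Gaussian vector and $f$ is $\lambda$-Lipschitz, then $\operatorname{Var}f(g)\le\lambda^2$ and $\mathbb P(|f(g)-\mathbb Ef(g)|>s)\le2e^{-s^2/(2\lambda^2)}$.

### B. Proof of Theorem 1

The step $t=0$ gives $J_T\gtrsim\rho^2n$, which proves the second inequality. For the first, assume $J_T<\infty$ and put
$$w_e(t)=\mathbb E\min\{1,|B_ex(t)|^2\},\qquad W_e=1+\sum_{t<T}w_e(t).$$
By (2), $|W|_1\le\Delta n+2\Delta J_T$.

*Step 1: information bound.* Fix $t<T$, and write $\theta(s)=G_sg$ for $s\le t$, with $g$ standard Gaussian. The data are the ranges before step $t$ and the randomness of the policy. They determine $z(0),\dots,z(t)$.

For fixed data, the joint density is locally Lipschitz in $g$ and has Gaussian decay. Its logarithmic gradient is, almost everywhere,
$$U=-g+\rho^{-1}\sum_{s<t}\sum_e\nu_e(s)\,G_s^TB_e^T\beta_e(s),$$
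where $\beta_e(s)$ is the unit vector along $r_e+B_ex(s)$. The summands are orthogonal, because $\nu(s)$ is independent of $g$ and of the past. By (8), $\mathbb E\,\beta_e\beta_e^T\preceq2b_eb_e^T+8w_e(s)I$. Hence
$$\mathbb E\,UU^T\preceq8\,\mathcal I,\qquad\mathcal I=I+\rho^{-2}\sum_{s<t}G_s^TA_{w(s)}G_s .$$
Integration by parts in $g$ gives $\mathbb E\,x(t)U^T=-G_t$. The Cauchy–Schwarz inequality then yields
$$8\,\mathbb E\,x(t)x(t)^T\succeq P_t:=G_t\mathcal I^{-1}G_t^T.\tag{9}$$
The matrix $P_t$ is the prediction covariance of a linear Gaussian model with information $\rho^{-2}A_{w(s)}$ at step $s$. Therefore
$$P_0=\rho^2L^{-1},\qquad X_t=P_t^{-1}+\rho^{-2}A_{w(t)},\qquad P_{t+1}=X_t^{-1}+\sigma^2I .$$

*Step 2: the averaging term.* For real $s\in[1,T]$, let $A(s)$ be $A_w$ with $w_e=\min\{1,W_e/s\}$, and let $\psi(s)=\rho^2\operatorname{tr}(QA(s)^{-1})$. Then $\psi(s)$ is nondecreasing and $\psi(s)/s$ is nonincreasing. For integer $s$,
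$$\rho^2P_{s-1}^{-1}\preceq L+\sum_{t<s-1}A_{w(t)}\preceq sA(s).$$
So (9) gives $\sum_{s=1}^T\psi(s)/s\le8J_T$.

*Step 3: the drift term.* Let $\sigma>0$. Since $\sigma\le\rho$, we have $\sigma^2X_t\preceq6\Delta I$. Thus
$$X_t-P_{t+1}^{-1}=\sigma^2X_t^2(I+\sigma^2X_t)^{-1}\succeq\frac{\sigma^2X_t^2}{7\Delta}.$$
Summed over $t<T$, the left side telescopes to at most $\rho^{-2}(TK+L_W)\preceq2T\rho^{-2}A(T)$.

Let $\bar X$ be the average of the $X_t$. Convexity of the matrix square gives $\bar X^2\preceq14\Delta(\sigma\rho)^{-2}A(T)$. Monotonicity of the matrix square root and convexity of the inverse now give
$$\frac1T\sum_{t<T}P_t\succeq\frac1T\sum_{t<T}X_t^{-1}\succeq\bar X^{-1}\gtrsim\sigma\rho\,A(T)^{-1/2}.$$
Hence $T\sigma\rho\operatorname{tr}(QA(T)^{-1/2})\lesssim J_T$. This also holds when $\sigma=0$.

*Step 4: summation.* In $F(t)$, choose the weights of $A(s)$ with $s=\sqrt{tT}$. Since $A(s)\succeq A(T)$,
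$$F(t)\le\frac{|W|_1}{\sqrt{tT}}+\frac{\psi(\sqrt{tT})}t+\sigma\rho\operatorname{tr}\big(QA(T)^{-1/2}\big).$$
The first terms sum to at most $2|W|_1$. The second terms are nonincreasing in $t$, so their sum is at most
$$\psi(\sqrt T)+\int_1^T\psi(\sqrt{tT})\,\frac{dt}t\le\psi(T)+2\int_1^T\frac{\psi(s)}s\,ds\le3\sum_{s=1}^T\frac{\psi(s)}s .$$
Steps 2 and 3 complete the proof. ∎

### C. Proof of Theorem 2

We consider the first $\lceil T/N\rceil$ complete rounds.

*Step 1: information in one round.* Put $\gamma_{e,k}=a_{e,k}/(\ell_e+a_{e,k})$, so that $\gamma_{e,k}\asymp\min\{1,a_{e,k}\}$. Let $D_k$ be $A_w$ with $w_e=\gamma_{e,k}^2$. From (4), $a_{e,k+1}^2\le2a_{e,k}^2$, and so
$$D_{k+1}\preceq2D_k,\qquad A_{\bar w^j}\lesssim D_k\ \text{ for $k$ in epoch $j-1$ or $j$}.\tag{10}$$
By (2), (4) and Lemma 2, every round $k$ of epoch $j$ satisfies
$$\sum_ea_{e,k}^2\lesssim MF(2^j).\tag{11}$$

The vectors $b_\iota$ of one link in one round are $b_e$ and $(b_e+\gamma n_{e,c})/\sqrt{1+\gamma^2}$ for $c\ge2$, where $\gamma=\gamma_{e,k}<1$. Hence $\sum_c(b_\iota^Tq)^2\asymp(b_e^Tq)^2+\gamma^2|q|^2$ for $q\in\mathbb R^d$.

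Let $\Phi_k$ denote the rows of $\Phi$ in round $k$. Let $V_{\mathcal T}(\phi)$ be the sum of squared increments of $\phi$ in an interval $\mathcal T$. Suppose $\mathcal T$ contains round $k$ and has at most $2N$ steps, and let $s\in\mathcal T$. Replacing every $\phi(t_\iota)$ by $\phi(s)$ changes $\Phi_k\phi$ by $O(V_{\mathcal T}(\phi)^{1/2})$ in norm. Therefore
$$|\Phi_k\phi|^2+V_{\mathcal T}(\phi)\asymp\phi(s)^TD_k\phi(s)+V_{\mathcal T}(\phi).\tag{12}$$

*Step 2: the linear filter.* Let $t$ lie in round $k$ of epoch $j$. Let $\xi^\circ(t)=\theta(t)-H_kY$, with covariance $P^\circ(t)$. We claim that
$$\operatorname{Cov}(\Phi_k\xi^\circ)\lesssim\rho^2I,\qquad P^\circ(t)\lesssim\Pi^j.\tag{13}$$
Given the earlier rounds, the path $\theta(0),\dots,\theta(t)$ has the precision form
$$\mathcal Q(\phi)=\rho^{-2}\phi(0)^TL\phi(0)+\sigma^{-2}V_{[0,t]}(\phi)+\rho^{-2}\sum_{l<k}|\Phi_l\phi|^2 .$$
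If $\sigma=0$, paths are constant and increment terms are omitted. To show that a linear image $E\theta$ has conditional covariance $\lesssim\Sigma$, it suffices to show $(E\phi)^T\Sigma^{-1}(E\phi)\lesssim\mathcal Q(\phi)$ for all $\phi$.

Let $l(s)$ be the round of step $s$. If $l(s)\ge1$, use (10) and apply (12) to the preceding round, on the interval from its start to $s$. If $l(s)=0$, use $D_0\preceq2L$ and compare with $\phi(0)$. Summing, and using $\sigma\le\rho$,
$$\sum_{s\le t}\phi(s)^TD_{l(s)}\phi(s)+V_{[0,t]}(\phi)\lesssim\rho^2\mathcal Q(\phi).$$
Taking $t$ to be the last step of round $k$ and applying (12) proves the first claim.

For the second claim, the last $2^j$ steps up to $t$ lie in epochs $j-1$ and $j$. On these steps, (10) lets us replace $D_{l(s)}$ by $A_{\bar w^j}$. Let $\varphi$ be the component of $\phi$ along an eigenvector of $A_{\bar w^j}$, with eigenvalue $\lambda\le4\Delta$. For any integer $1\le h\le2^j$,
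$$\varphi(t)^2\le\frac2h\sum_{t-h<s\le t}\varphi(s)^2+2hV_{[0,t]}(\varphi)\le2\Big(\frac{\rho^2}{h\lambda}+h\sigma^2\Big)\Big(\frac\lambda{\rho^2}\sum_{t-2^j<s\le t}\varphi(s)^2+\frac{V_{[0,t]}(\varphi)}{\sigma^2}\Big).$$
Choose $h=\min\{2^j,\lceil\rho/(\sigma\sqrt\lambda)\rceil\}$. The first factor is then $\lesssim\rho^2/(2^j\lambda)+\sigma\rho/\sqrt\lambda$, which is the corresponding eigenvalue of $\Pi^j$. Dividing by it and summing over an orthonormal eigenbasis proves (13).

*Step 3: loop gain.* Define $\Gamma$ by $(\Gamma Y)_\iota=b_\iota^TB_eH_kY$. The innovations $(I-\Gamma)Y=\Phi\xi^\circ+\rho\nu$ are independent between rounds. By (13), their joint covariance is $\lesssim\rho^2I$. On the other hand, $\operatorname{Cov}Y\succeq\rho^2I$. It follows that
$$\|\Gamma\|\lesssim1,\qquad\operatorname{Cov}(\Phi\xi^\circ)\lesssim\rho^2I,\qquad\rho^2H_kH_k^T\preceq P^\circ(t).\tag{14}$$
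The last bound holds because $\nu$ is independent of $\theta$.

*Step 4: an auxiliary loop.* Let $f_\iota(q)=|R_\iota+q|-|R_\iota|-b_\iota^Tq$. In the real loop, with $\xi(t)=\theta(t)-\hat\theta_k$,
$$\tilde Y_\iota=Y_\iota+f_\iota(B_e\xi(t_\iota)).$$
Let $\bar f_\iota$ be $f_\iota$ composed with projection onto the ball of radius $\varepsilon a_{e,k}$, where $\varepsilon\le1/2$ is chosen below. By (8) and $|R_\iota|\ge\ell_e+a_{e,k}$, the function $\bar f_\iota$ is $2\varepsilon\gamma_{e,k}$-Lipschitz. Define
$$\bar\xi(t)=\xi^\circ(t)-H_k(Z-\mu),\qquad Z_\iota=\bar f_\iota(B_e\bar\xi(t_\iota)),\qquad\mu_\iota=\mathbb EZ_\iota.\tag{15}$$
This is a recursion over rounds, because $H_k$ reads only earlier rounds. By construction, $\mathbb E\bar\xi(t)=0$.

All these variables are functions of the standard Gaussian vector $g$ that generates $x(0)$, $\omega$ and $\nu$. Let $\partial$ denote the difference between their values at two choices of $g$. Within a round, the increments of $\bar\xi$ are $\sigma\omega$. So (12) gives
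$$|\partial Z|^2\le4\varepsilon^2\sum_s\partial\bar\xi(s)^TD_{l(s)}\,\partial\bar\xi(s)\lesssim\varepsilon^2\big(|\Phi\,\partial\bar\xi|^2+\rho^2|\partial g|^2\big).$$
Moreover, $\Phi\,\partial\bar\xi=\Phi\,\partial\xi^\circ-\Gamma\,\partial Z$. Since $\Phi\xi^\circ$ is linear in $g$, (14) yields
$$|\partial Z|\le C_1\varepsilon\big(\rho|\partial g|+|\partial Z|\big)$$
for a constant $C_1\ge1$. With $\varepsilon=1/(2C_1)$ we obtain $|\partial Z|\le\rho|\partial g|$.

By the last bound in (14), for any vector $c$ the function $c^T\bar\xi(t)$ is Lipschitz in $g$ with constant $2(c^TP^\circ(t)c)^{1/2}$. Lemma 3, (13) and (4) therefore give
$$\mathbb E\,\bar\xi(t)\bar\xi(t)^T\lesssim\Pi^j,\qquad\mathbb P\big(|B_e\bar\xi(t_\iota)|>\varepsilon a_{e,k}\big)\le2d\,e^{-c_1M}$$
for a constant $c_1>0$.

*Step 5: return to the real loop.* For $t<T$, each coordinate of $\theta(t)$ has variance at most $\rho^2(n+T)$, by Lemma 1. Also $P^\circ(t)\preceq\operatorname{Cov}\theta(t)$. So each coordinate of the auxiliary estimate $\theta(t)-\bar\xi(t)$ is centered and $3\rho\sqrt{n+T}$-Lipschitz. It exceeds the clipping level with probability at most $2e^{-M/18}$.

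Let $\mathcal B$ be the event that, in the auxiliary loop, some projection is active or some clipping level is exceeded. Then $\mathbb P(\mathcal B)\lesssim nTe^{-c_2M}$ for a constant $c_2>0$. Outside $\mathcal B$, induction over rounds gives $\xi=\bar\xi$. Clipping and the Cauchy–Schwarz inequality give
$$\mathbb E\big[|\xi(t)|^2\mathbf 1_{\mathcal B}\big]\lesssim\rho^2nM(n+T)\,\mathbb P(\mathcal B)^{1/2}\lesssim\rho^2n/T$$
once $C_0$ is large.

Finally, $x=\xi+u$. By (11) and Lemma 2, each step of round $k$ costs $\lesssim MF(2^j)\le2MF(k+1)$. Summing over rounds proves the theorem. ∎

### D. Proof of Theorem 3

Constants in this proof may depend on $\rho$. We abbreviate $B_e\xi$ by $\xi_e$, and similarly for other vectors.

*Step 1: raw statistics.* Given the past, $y_e^2-\rho^2-|r_e+u|^2$ has mean $2(r_e+u)^T\xi_e+|\xi_e|^2$ and variance $4\rho^2|r_e+u+\xi_e|^2+2\rho^4$. Conditionally on the start of a block of $h$ rounds, the pairs $(\chi_e,\zeta_e)$ are thus independent over links, with
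$$\begin{aligned}\mathbb E\chi_e&=b_e^T\xi_e+\frac{|\xi_e|^2}{2\ell_e},&\operatorname{Var}\chi_e&\lesssim\frac{1+|\xi_e|^2}h,\\ \mathbb E\zeta_e&=\xi_e,&\mathbb E|\zeta_e-\xi_e|^2&\lesssim\frac{1+a_e^2+|\xi_e|^2}{ha_e^2}.\end{aligned}\tag{16}$$

*Step 2: parameters.* Let $\kappa\ge1$ be a constant chosen below. Put
$$q=\lceil2^{1/\delta}\rceil,\qquad M'=\kappa^2q,\qquad h_j=\lceil dM'\rceil q^j .$$
Let $w^0\equiv1$. For $j\ge1$, take a minimizer $\tilde w^j$ for $F(h_j)$ and set
$$w_e^j=\min\Big\{1,\ \tilde w_e^j+\frac{M'}{h_j}\operatorname{tr}\big(B_eA_{\tilde w^j}^{-1}B_e^T\big)\Big\}.$$
Write $A_j=A_{w^j}$. For all $j\ge0$,
$$\operatorname{tr}(B_eA_j^{-1}B_e^T)/h_j\le w_e^j/M'.\tag{17}$$
This follows from Lemma 1 if $w_e^j=1$, and from $A_j\succeq A_{\tilde w^j}$ otherwise.

*Step 3: induction.* We show that, for every fixed $\theta$, the error of $\mathcal P_j$ has mean zero and covariance at most $\kappa A_j^{-1}/h_j$.

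In $\mathcal P_0$ we have $a_e\ge1$ and $|\xi_e|\le\Lambda+a_e+\rho|\nu_e|$, where $\nu_e$ is the noise of the first measurement. By (16), $\mathbb E|\zeta_e-\xi_e|^2\lesssim1/h_0$ uniformly in $\theta$. The error is therefore centered, with covariance at most $C_2A_0^{-1}/h_0$.

For $j\ge1$, the errors $\epsilon'=\theta-\theta'$ and $\epsilon''=\theta-\theta''$ are independent and centered, and $\xi=(\epsilon'+\epsilon'')/2$. By polarization, the quantity multiplying $b_e$ in (7) has conditional mean $b_e^T\xi_e+\eta_e$, where
$$\eta_e=\frac{|\epsilon_e'+\epsilon_e''|^2-|\epsilon_e'-\epsilon_e''|^2}{8\ell_e}=\frac{(\epsilon_e')^T\epsilon_e''}{2\ell_e}.$$
Since $\mathbb E\eta_e=0$, the output is unbiased.

By (17), $\mathbb E|\epsilon''_e|^2\le\kappa w_e^{j-1}/M'\le1$, and likewise for $\epsilon'$. For scalars $c_e$, condition on $\epsilon''$ and apply Lemma 1:
$$\mathbb E\Big(\sum_ec_e\eta_e\Big)^2\le\frac\kappa{h_{j-1}}\sum_e\frac{c_e^2\,\mathbb E|\epsilon_e''|^2}{w_e^{j-1}}\le\frac1{h_j}\sum_ec_e^2 .$$
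As $\mathbb E|\xi_e|^2\le1$, the fresh noises in (16) have second moments $\lesssim1/h_j$ and $\lesssim1/(h_jw_e^j)$.

Take any vector $c$ and put $f=A_j^{-1}c$. The error of (7) in direction $c$ then has variance at most
$$\frac{C_3}{h_j}\sum_e\Big((b_e^Tf_e)^2+w_e^j|f_e|^2\Big)=\frac{C_3}{h_j}\,c^TA_j^{-1}c .$$
Neither $C_2$ nor $C_3$ depends on $\kappa$. Taking $\kappa=\max\{1,C_2,C_3\}$ closes the induction.

*Step 4: cost.* Constants may now depend on $\delta$ as well. One run of $\mathcal P_0$ costs $\lesssim\theta^TQ\theta+n$, because $\sum_e\mathbb Ea_e^2\lesssim n+\theta^TL\theta$. The last block of $\mathcal P_j$ costs
$$\lesssim h_j\big(\operatorname{tr}(QA_{j-1}^{-1})/h_{j-1}+|w^j|_1\big)\lesssim h_jF(h_j),$$
by (2), Step 2 and Lemma 2.

Let $k$ be the least index with $h_k\ge T$. The first $T$ steps of the infinite run lie within $\mathcal P_k$, whose cost is
$$\lesssim2^k(\theta^TQ\theta+n)+\sum_{j=1}^k2^{k-j}h_jF(h_j).$$
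Here $2^{k-j}\le(h_k/h_j)^\delta\lesssim(T/h_j)^\delta$. The intervals $(h_{j-1}/2,h_{j-1}]$ for $1\le j\le k$ are disjoint, and each contains $\gtrsim h_j$ integers of $[1,T]$. Since $t^{-\delta}F(t)$ is nonincreasing, the sum over $j$ is $\lesssim\sum_{t\le T}(T/t)^\delta F(t)$.

Finally, condition on the preliminary run of $\mathcal P_0$, which costs $\lesssim x(0)^TQx(0)+n$. The offset $\theta$ of the infinite run is the error of that preliminary run. By Step 3 and Lemma 2, $\mathbb E\,\theta^TQ\theta+n\lesssim F(1)$. So the remaining term is $\lesssim T^\delta F(1)$, the summand at $t=1$. ∎

### E. Proof of Theorem 4

We estimate $F(t)$ for $t\le T$. The lower bounds then follow from Theorem 1. The upper bounds in (a) and (b) follow from Theorem 3 with $\delta=1/4$, and those in (c) from Theorems 2 and 3. We use the fact that $A^{-1}\succeq U(U^TAU)^{-1}U^T$ whenever $A\succ0$ and $U$ has full column rank.

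(a) The choice $w\equiv t^{-1/2}$ gives $F(t)\lesssim n/\sqrt t$. Conversely, suppose $n_0>0$, and let the columns of $U$ span $\ker K$ with $U^TLU=I$. Then $UU^T\preceq L^{-1}$, and Lemma 1 gives
$$\operatorname{tr}(LA_w^{-1})\ge\operatorname{tr}\big((U^TL_wU)^{-1}\big)\ge\frac{n_0^2}{\operatorname{tr}(U^TL_wU)}\ge\frac{n_0^2}{d\,|w|_1}.$$
Thus $F(t)\gtrsim n_0/\sqrt t$.

In the planar case stated, $n_0\ge2n-3(n+1)/2$. Also $n_0\ge1$, by rotation about the seed. Hence $n_0\gtrsim n$.

(b) For constant $w$, we have $\operatorname{tr}(LA_w^{-1})=\sum_i(\tau_i+w)^{-1}$, where the $\tau_i$ are the generalized eigenvalues of $(K,L)$. Before the seed is fixed, both forms are translation invariant. So the $\tau_i$ can be computed on the free grid modulo translations.

Let $\lambda_a=4\sin^2(\pi a/2m)$, $0\le a<m$, be the eigenvalues of the path. Each of the two displacement components contributes
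$$\frac{\lambda_a}{\lambda_a+\lambda_b}\ge\frac{a^2}{2m^2},\qquad(a,b)\ne(0,0).$$
Hence $\operatorname{tr}(LA_w^{-1})\lesssim m/w+m^2/\sqrt w$. The choice $w\equiv t^{-2/3}$ gives $F(t)\lesssim nt^{-2/3}$.

For the converse, let $s=\lceil t^{1/3}\rceil$, so that $m\ge2s+1$. In the rows whose parity differs from that of the seed's row, select $k\gtrsim n/s$ disjoint segments of $2s+1$ robots. For each segment, let $\phi$ be the horizontal displacement with profile $0,1,\dots,s,\dots,1,0$, and let $\mathcal E_\phi$ be the set of links meeting its support. Then
$$\phi^TK\phi=2s,\qquad\phi^TL\phi\ge s^3/3,\qquad\phi^TL_w\phi\le s^2\sum_{e\in\mathcal E_\phi}w_e .$$
The sets $\mathcal E_\phi$ are disjoint, so these vectors are $A_w$-orthogonal. For every $w$,
$$\operatorname{tr}(LA_w^{-1})\ge\sum_\phi\frac{\phi^TL\phi}{\phi^TA_w\phi}\ge\frac{s^3k^2/3}{2sk+s^2|w|_1}.$$
Either $|w|_1\ge k/s$, or this trace is at least $s^2k/9$. In both cases the objective in (3) is $\gtrsim nt^{-2/3}$.

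(c) A displacement that vanishes on the boundary and at the seed extends by zero to the infinite lattice. There the Fourier symbols of $K$ and $L$ at wave vector $\vartheta$ are $\sum_is_ib_ib_i^T$ and $(\sum_is_i)I$. Here $b_1,b_2,b_3$ are the lattice directions, with sum zero, and $s_i=4\sin^2(\vartheta^Tb_i/2)$.

The numbers $\sqrt{s_i}$ satisfy the triangle inequality, so the second largest $s_i$ is at least $\frac1{12}\sum_is_i$. Any two of the matrices $b_ib_i^T$ sum to at least $I/2$. Thus $K\succeq L/24$ on a subspace of codimension at most $8m$.

All but $8m$ of the $\tau_i$ are therefore at least $1/24$, and $\operatorname{tr}(LA_w^{-1})\lesssim n+m/w$ for constant $w$. The choice $w\equiv1/t$, together with $t\le m$ and Lemma 2, gives $F(t)\asymp n/t$. ∎

### F. Proof of Theorem 5

(a) Contract the seeds to a root and walk around a spanning tree in $2n$ steps. The walk visits every robot and uses each tree link twice. Min–max comparison with a path fixed at one end shows that the $k$th eigenvalue of the scalar grounded Laplacian is $\gtrsim k^2/n^2$. Hence $\operatorname{tr}L^{-1/2}\lesssim n\log2n$. The constant weight $w=\min\{1,(\sigma\rho\log2n)^{2/3}\}$ gives the upper bound.

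For the lower bound, $A_w\preceq4\Delta I$ gives $F_\infty\gtrsim n\sigma\rho$. If $n_0>0$, let the $u_i$ be an orthonormal basis of $\ker K$. Jensen's inequality gives
$$\operatorname{tr}A_w^{-1/2}\ge\sum_i(u_i^TL_wu_i)^{-1/2}\ge n_0^{3/2}\,(2d\,|w|_1)^{-1/2}.$$
Minimizing over $|w|_1$ gives $F_\infty\gtrsim n_0(\sigma\rho)^{2/3}$.

(b) Take $w\equiv\sigma\rho\ge1/m$. On the free square grid, the eigenvalues for one displacement component are at least $\lambda_a+w\lambda_b$. By interlacing, the nonzero ones bound from below all grounded eigenvalues except the smallest. The smallest is at least $w/(2mn)$, by Lemma 1. Hence
$$\operatorname{tr}A_w^{-1/2}\lesssim m^2\log m+\frac{m\log m+m^{3/2}}{\sqrt w}\lesssim n\log2n .$$
For the triangular swarm, delete the links of direction $b_3$ and use the coordinates $(b_1^Tx_i,b_2^Tx_i)$. The stiffness form becomes that of the square grid, while the Laplacian form and the norm change by bounded factors. The same estimate follows by min–max.

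*Comparison with $J_T^*$.* At the minimizer for $F_\infty$,
$$\operatorname{tr}A_w^{-1}\le(\operatorname{tr}A_w^{-1/2})^2\le\big(F_\infty/\sigma\rho\big)^2 .$$
Therefore
$$TF_\infty\le S_T\le TF_\infty+(1+\log T)F_\infty^2/\sigma^2 .$$
By (a), $F_\infty\lesssim n^2\le\sigma^2\sqrt T$, so $S_T\asymp TF_\infty$. Also $TF_\infty\gtrsim Tn\sigma^2\ge Cn$, so the additive $n$ in Theorem 1 is absorbed when $C$ is large. Theorems 1 and 2 finish the proof. ∎
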